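# Guessing the Prediction: Optimal Randomized Mechanisms for Maximum Cost with Candidate Locations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the single facility location game with candidate locations on the real line under the maximum cost objective. A known mechanism with predictions is optimal when its prediction is correct and 3-approximate otherwise. With $m$ candidates, a designer who has no prediction can therefore guess one and obtain the ratio $3-2/m$. We ask whether guessing is the best use of randomness, among mechanisms that are strategy-proof in expectation. The answer is yes for efficient mechanisms, which never select a candidate when all agents strictly prefer some other one. For these, in the worst case over sets of $m$ candidates, the optimal trade-off between consistency $\alpha$ and robustness $\beta$ is $\alpha+(m-1)\beta=3m-2$. Without efficiency the answer is no. For every compact candidate set we obtain a $7/3$-approximate mechanism that uses no prediction, and we show that $7/3$ cannot be improved on three equally spaced candidates. This closes the gap between the known bounds 2 and 3. With a prediction, the optimal worst-case trade-off is $\alpha+2\beta=7$. Group strategy-proof randomized mechanisms cannot improve on the worst-case robustness 3. All lower bounds hold for any number $n\ge2$ of agents.

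**Keywords** Mechanism design with predictions · Facility location · Candidate locations · Randomized mechanisms · Pareto efficiency

## 1 Introduction

A mechanism with predictions receives the reports of the agents together with advice about the optimal outcome. Its *consistency* is its approximation ratio when the advice is right, and its *robustness* is its ratio under arbitrary advice. If there are finitely many outcomes, such a mechanism is useful even when no advice is available, because a random guess is right with positive probability.

Facility location with candidate locations is a natural place to examine this idea. Fang et al. [5] gave a 1-consistent and 3-robust deterministic mechanism for the maximum cost on the line. Running it with a uniformly random candidate as the prediction gives the ratio $3-2/m$, below the deterministic optimum 3. This procedure is also *efficient*: it never builds at a site to which all agents would prefer one and the same alternative.

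We ask whether anything beats guessing. An inefficient outcome seems an unlikely source of improvement, since replacing it by the preferred alternative lowers every agent's cost. However, that replacement also changes incentives. We show that, in the worst case, inefficient outcomes are the only way to beat guessing, and we determine exactly how much they help.

### 1.1 Related Work

**Facility Location Games.** When the facility may be placed anywhere on the line, Procaccia and Tennenholtz [10] obtained the optimal ratios 2 (deterministic) and $3/2$ (randomized) for the maximum cost. With candidate locations, Tang et al. [11] proved that the deterministic optimum is 3 and gave a lower bound of 2 for randomized mechanisms. To our knowledge, 2 and 3 have remained the best worst-case bounds for randomized mechanisms. Feldman et al. [6] studied the social cost. They also related truthful location mechanisms to voting mechanisms, in particular for two candidates.

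Two recent results show that randomization does not beat 3 in nearby models. Kanellopoulos and Voudouris [7] prove this for universally strategy-proof mechanisms that locate two heterogeneous facilities at candidates on a line. Abam et al. [1] prove it for voting rules that see only rankings. Our mechanism is strategy-proof in expectation and uses the positions of the candidates.

**Mechanisms with Predictions.** Agrawal et al. [2] introduced predictions into facility location. Their mechanism for the line projects the prediction onto the interval spanned by the agents, and Fang et al. [5] adapted it to candidate locations. For the unconstrained line, Balkanski et al. [3] found the optimal randomized trade-off by mixing the projection with the randomized mechanism of [10]; see also [4]. We borrow their mixing step. The new ingredients are the mechanism to mix with and the lower bound.

### 1.2 Our Contribution

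Throughout, the objective is the maximum cost, $n\ge2$, and $1\le\alpha\le\beta$.

**Efficient Mechanisms.** An efficient, strategy-proof, $\alpha$-consistent and $\beta$-robust mechanism exists for every set of $m\ge2$ candidates if and only if $\alpha+(m-1)\beta\ge3m-2$ (Theorems 1 and 2). A biased guess attains the boundary. Without predictions, the optimal worst-case ratio is $3-2/m$.

**General Mechanisms.** Our main result is an anonymous, strategy-proof, $7/3$-approximate mechanism for every compact candidate set (Theorem 3). For finite sets it uses only the favorite candidates of the two extreme agents. For infinite sets we obtain it by a compactness argument.

A strategy-proof, $\alpha$-consistent and $\beta$-robust mechanism exists for every compact candidate set if and only if $\alpha+2\beta\ge7$ (Theorems 4 and 5). Hence $7/3$ is the optimal worst-case ratio without predictions, and attaining it on four or more equally spaced candidates requires inefficient outcomes. Finally, randomized group strategy-proof mechanisms have robustness at least 3 on three equally spaced candidates (Theorem 5). The mechanism of [5] is therefore optimal in this larger class as well.

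### 1.3 Paper Organization

Section 2 gives the model. Section 3 treats efficient mechanisms and proves the lemma behind all our lower bounds. Section 4 constructs the $7/3$-approximate mechanism and derives the general trade-off. Section 5 concludes.

## 2 Preliminaries

There are $n$ agents with private locations $\mathbf x=(x_1,\dots,x_n)\in\mathbb R^n$, and a nonempty compact set $M\subset\mathbb R$ of candidates with extreme points $a\le b$. A *randomized mechanism* maps the reports, and possibly a prediction $\hat o\in M$, to a lottery $Y$ on $M$. An agent at $t$ has expected cost $\mathbb E|t-Y|$. We write $z^+=\max\{z,0\}$.

**Objective.** Let $MC(\mathbf x,y)=\max_i|x_i-y|$ and $OPT=\min_{y\in M}MC(\mathbf x,y)$. If $\bar x$ is the center and $\ell$ the half-length of $[\min_i x_i,\max_i x_i]$, then
$$MC(\mathbf x,y)=\ell+|\bar x-y|,\qquad OPT=\ell+d(\bar x,M).\tag{1}$$
A mechanism is *$\beta$-robust* if $\mathbb E\,MC(\mathbf x,Y)\le\beta\cdot OPT$ for all $\mathbf x$ and $\hat o$. It is *$\alpha$-consistent* if the same holds with $\alpha$ whenever $\hat o$ is optimal. A $\beta$-robust mechanism that ignores $\hat o$ is *$\beta$-approximate*.

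**Strategyproofness and efficiency.** A mechanism is *strategy-proof* (SP) if no agent can lower her expected cost by misreporting. It is *group strategy-proof* (GSP) if no coalition can strictly lower the expected costs of all its members. A candidate is *dominated* if another candidate is strictly closer to every agent. A mechanism is *efficient* if it never selects a dominated candidate.

**The projection mechanism.** For $z\in M$, the mechanism $\mathrm{Proj}_z$ returns $z$ if $z\in[\min_i x_i,\max_i x_i]$. Otherwise it returns the candidate nearest to the extreme agent on the side of $z$. It is clearly efficient. We use the following result.

**Fact** ([5, Lemma 1 and Theorem 1]) *$\mathrm{Proj}_z$ is anonymous and GSP. Its maximum cost is always at most $3\cdot OPT$, and it equals $OPT$ when $z$ is optimal.*

## 3 Efficient Mechanisms

In this section $|M|=m\ge2$.

> **Mechanism 1**
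> **Input:** A profile $\mathbf x$, a prediction $\hat o$, and $\theta\in[1/m,1]$.
> Let $z=\hat o$ with probability $\theta$. Otherwise draw $z$ uniformly from $M\setminus\{\hat o\}$.
> **return** $\mathrm{Proj}_z(\mathbf x)$.

**Theorem 1** *Mechanism 1 is anonymous, efficient and SP. It is $\alpha$-consistent and $\beta$-robust for $\alpha=3-2\theta$ and $\beta=3-2(1-\theta)/(m-1)$. These values satisfy $\alpha+(m-1)\beta=3m-2$.*

*Proof* The point $z$ does not depend on the reports. It is optimal with probability at least $\theta$ if the prediction is correct, and with probability at least $(1-\theta)/(m-1)$ in any case. Apply the Fact. □

To prove optimality, we show that every SP mechanism assigns a fixed probability to each pair of adjacent candidates, and that these probabilities determine the agents' costs on certain profiles. The proof uses the partial group strategyproofness argument of Lu et al. [8] and the standard envelope formula (cf. [9]).

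Let $M=\{1,\dots,m\}$. In the profile $\mathbf x^{k,\varepsilon}$, agent 1 is at $k-\frac12-\varepsilon$ and all other agents are at $k+\frac12+\varepsilon$. Its unique optimum is $k$.

**Lemma 1** *Let $n\ge2$ and $M=\{1,\dots,m\}$. Fix an SP mechanism with finite robustness and a prediction. There are $\pi_0=1$, $\pi_1,\dots,\pi_{m-1}\in[0,1]$ and $\pi_m=0$ such that the following hold on $\mathbf x^{k,\varepsilon}$ as $\varepsilon\downarrow0$, for every $k\in M$.*

*(a) The expected cost of agent 1 tends to $\frac12+\pi_k$, and that of the other agents tends to $\frac12+(1-\pi_{k-1})$.*

*(b) If $k\in\{1,m\}$, or if the outcome lies in $\{k-1,k,k+1\}$ for all small $\varepsilon$, then the ratio $\mathbb E\,MC/OPT$ tends to $r_k=1+2(\pi_k+1-\pi_{k-1})$.*

*Proof* Let $U_{x,y}(t)$ be the expected cost at $t$ when agent 1 reports $x$ and all others report $y$. Changing the reports of the others one at a time shows that, for all $x'$ and $y'$,
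$$U_{x,y}(x)\le U_{x',y}(x),\qquad U_{x,y}(y)\le U_{x,y'}(y).\tag{2}$$
Finite robustness forces the outcome $k$ at $(k,k)$. Applying (2) twice, the outcome is $k$ whenever $k$ is the unique nearest candidate of both $x$ and $y$.

**One gap.** Fix $k<m$ and put $\mu=k+\frac12$. For $\eta,\varepsilon\in(0,\frac12]$ and $t\in[k,k+1]$, write
$$U_{\mu-\eta,\mu+\varepsilon}(t)=\tfrac12+B(\eta,\varepsilon)+\sigma(\eta,\varepsilon)(t-\mu),$$
where $B\ge0$ and $|\sigma|\le1$. By (2), the cost $\frac12+B-\sigma\eta$ of agent 1 is a concave function of $\eta$ with supergradient $-\sigma(\eta,\varepsilon)$. It lies within $\eta$ of $\frac12$, because she can obtain $k+1$ by reporting it. Hence
$$B(\eta,\varepsilon)=\eta\,\sigma(\eta,\varepsilon)-\int_0^\eta\sigma(\xi,\varepsilon)\,d\xi.\tag{3}$$

Fix $\varepsilon<\varepsilon'$ and let $D(\eta)=\sigma(\eta,\varepsilon)-\sigma(\eta,\varepsilon')$. The second inequality of (2), used in both directions, gives $D\ge0$ and $B(\eta,\varepsilon')-B(\eta,\varepsilon)\ge\varepsilon D(\eta)$. Together with (3), this yields
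$$(\varepsilon+\eta)D(\eta)\le\int_0^\eta D\le\eta\sup D.$$
Thus $\sup D\le\sup D/(1+2\varepsilon)$, so $D=0$. By symmetry, $\sigma$ does not depend on $\eta$ either, and (3) gives $B=0$. All these profiles therefore have the same lottery, supported on $\{k,k+1\}$. Let $\pi_k$ be its probability of $k+1$.

**Part (a).** Let $k<m$, $y=k+\frac12+\varepsilon$ and $x\in(k-\frac12,k]$. The agents at $y$ can obtain $k$, so $U_{x,y}(k+\frac12)\le\frac12+2\varepsilon$. Hence the outcome leaves $\{k,k+1\}$ with probability at most $2\varepsilon$. By (2), $U_{x,y}(k)\ge U_{k,y}(k)=\pi_k$. Convexity of $U_{x,y}$ and (2) now give
$$\pi_k+(k-x)(1-4\varepsilon)\le U_{x,y}(x)\le U_{k,y}(x)=\pi_k+k-x.$$
For $k=m$ we simply have $U_{x,y}(x)=k-x$. The function $x\mapsto U_{x,y}(x)=\min_{x'}U_{x',y}(x)$ is 1-Lipschitz, so its value at $k-\frac12-\varepsilon$ is $\frac12+\pi_k+O(\varepsilon)$. The claim for the other agents is symmetric.

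**Part (b).** Suppose that $Y\in\{k-1,k,k+1\}$. Then the two costs in (a) are $\frac12+\Pr[Y=k+1]$ and $\frac12+\Pr[Y=k-1]$, up to $O(\varepsilon)$. So $\mathbb E|Y-k|\to\pi_k+1-\pi_{k-1}$. If $k=1$, the same limit follows from the cost of agent 1 alone, since $Y\ge1$. The case $k=m$ is symmetric. Now apply (1). □

**Theorem 2** *For $n\ge2$ and $M=\{1,\dots,m\}$, every efficient SP mechanism that is $\alpha$-consistent and $\beta$-robust satisfies $\alpha+(m-1)\beta\ge3m-2$.*

*Proof* Fix $\hat o$. On $\mathbf x^{k,\varepsilon}$, every candidate outside $\{k-1,k,k+1\}$ is dominated, so Lemma 1(b) applies to every $k$. We have $r_{\hat o}\le\alpha$, and $r_k\le\beta$ for the other $k$. The sum telescopes to $\sum_k r_k=3m-2$. □

## 4 General Mechanisms

We first construct the $7/3$-approximate mechanism for a finite set $M=\{c_1<\dots<c_m\}$ with $m\ge2$. *Gap $k$* is the interval $[u_k,v_k]=[c_k,c_{k+1}]$, with length $g_k$ and midpoint $\mu_k$. An agent's *favorite* is her nearest candidate, with ties broken to the left.

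The mechanism is a table of lotteries. Entry $(j,k)$ is used when the extreme favorites are $u_j$ and $v_k$. It helps to think of an entry as three tokens of weight $1/3$, where a token inside a gap is split between the endpoints so as to preserve its mean.

To the right of a suitable *pivot* gap, we keep two tokens together and let the third move left, possibly beyond all the agents. To the left of the pivot we do the opposite. Entries that span the pivot combine the two constructions. The pivot is chosen so that no token leaves $[a,b]$.

Every statement below has a *mirror* version, obtained by reflecting the line.

### 4.1 Cost Functions and Steps

We describe a lottery by its scaled cost function $3\,\mathbb E|t-Y|$.

**Lemma 2** *Let $V$ be convex and 3-Lipschitz, with $V(a)=S-3a$ and $V(b)=3b-S$. Then there is a lottery $Y$ on $M$ with mean $S/3$ such that $3\,\mathbb E|t-Y|=V(t)$ for all $t\in M$.*

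*Proof* Set $\Pr[Y\le u_k]=\frac12+(V(v_k)-V(u_k))/(6g_k)$. These numbers lie in $[0,1]$ and are nondecreasing in $k$. The functions $V$ and $3\,\mathbb E|\cdot-Y|$ have the same increments on $M$. For both, the values at $a$ and $b$ sum to $3(b-a)$. Hence they agree on $M$, and the value at $a$ gives the mean. □

Write $V\to_iV'$ if the difference $V'-V$ has the following three properties:

- it is nonnegative at all candidates $t\le u_i$;
- it is nonpositive at all candidates $t\ge v_i$;
- its values at $u_i$ and $v_i$ sum to zero.

For lotteries, this means that agents to the left of $\mu_i$ weakly prefer the first and agents to its right weakly prefer the second. The relation $\to_i$ is reflexive and transitive, and reflection reverses its direction.

For a triple $T=(S,p,q)$ of reals, define $V_T=\max\{L_T,R_T\}$, where
$$L_T(t)=\max\{S-3t,\ S-2p-t\}=S-3t+2(t-p)^+,$$
$$R_T(t)=\max\{3t-S,\ t+2q-S\}=3t-S+2(q-t)^+.$$
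The function $V_T$ is convex and 3-Lipschitz, and $R_T-L_T$ is increasing. If $p\le S-p-q\le q$, then $V_T$ is the sum of the distances to these three points, but we do not require this order. Also define
$$\psi_i(q)=(q-u_i)^++(q-v_i)^+,\qquad \varphi_i(p)=(v_i-p)^++(u_i-p)^+.$$

**Lemma 3** *Let $T=(S,p,q)$ and $T'=(S+\rho,p',q')$, where $\rho\ge0$, $p'\le p$, $q'\ge q$ and $\psi_i(q')=\psi_i(q)+\rho$. If $L(u_i)\le R(u_i)$ for both triples, then $V_T\to_iV_{T'}$.*

*Proof* We have $L_{T'}\ge L_T$ everywhere. The difference $R_{T'}-R_T$ is nonincreasing, and its values at $u_i$ and $v_i$ sum to $-2\rho+2\rho=0$. So both $L$ and $R$ weakly increase on $(-\infty,u_i]$. On $[u_i,\infty)$ we have $V=R$ for both triples, which gives the other two properties. □

### 4.2 Rows and Columns

A *row at gap $j$* is a sequence of pairs $(p_k,W_k)$ for $k=j,\dots,m-1$. It represents one token at $p_k$ and two tokens at $W_k$. Put
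$$S_k=p_k+2W_k,\qquad F_k(t)=|t-p_k|+2|t-W_k|.$$
The start $(p_j,W_j)$ must be of one of two types:

- **Type A:** $p_j=u_j$ and $W_j\in[\mu_j,v_j]$.
- **Type B:** $p_j\in[u_j,v_j]$ and $W_j=v_j$.

The row that starts at $(u_j,\mu_j)$ is called *standard*.

Rows are defined by downward induction on $j$. Primes denote the standard row at gap $j+1$, extended by $(p'_j,W'_j)=(v_j,v_j)$. For $k>j$, the pair $(p_k,W_k)$ is the solution with $W_k\ge W_{k-1}$ of
$$p_k+2\min\{W_k,u_k\}=S_{k-1},\tag{4}$$
$$2\max\{W_k,v_j\}-\min\{p_k,u_j\}=2W'_k-\min\{p'_k,u_j\}.\tag{5}$$
These equations will make agents at $\mu_k$ and at $\mu_j$, respectively, indifferent between neighboring entries. Note that (5) also holds for $k=j$, and that the primed pairs satisfy (4) for all $k>j$.

**Lemma 4** *The solution exists, is unique, and depends continuously on the start. The start $(v_j,v_j)$ reproduces the primed row. Moreover:*

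*(a) $p_k\le p'_k$ and $W_k\le W'_k$. For $k>j$, also $p_k\le p_{k-1}$ and $S_k-S_{k-1}=2(W_k-u_k)^+$.*

*(b) $2(W_k-W_j)\le v_k-v_j$.*

*(c) $2W_k-p_k\le2\mu_k-p_j$, provided that $k>j$ or the row is standard.*

*Proof* We use downward induction on $j$ and then induction on $k$. The case $k=j$ is immediate. Part (b) for the primed row gives
$$2W'_k\le v_j+v_k.\tag{6}$$
In particular, $W_{k-1}\le W'_{k-1}\le u_k$.

**Existence and (a).** Let $P(W)=S_{k-1}-2\min\{W,u_k\}$, and let $H(W)$ be the left side of (5) at $(P(W),W)$. Then $P(W_{k-1})=p_{k-1}$.

The function $H$ is continuous and strictly increasing on $[W_{k-1},\infty)$. For $W\ge v_j$ its first term strictly increases. For $W<v_j$ the start has type A, so $P(W)\le u_j$, and $P$ strictly decreases there.

The right side of (5) is nondecreasing in $k$, so $H(W_{k-1})$ is at most this right side. Since $S_{k-1}\le S'_{k-1}$, we have $P(W'_k)\le p'_k$, so $H(W'_k)$ is at least the right side. Thus there is a unique solution. It satisfies $W_k\le W'_k$ and $p_k\le p_{k-1}$.

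If $W_k=W'_k$, we have just seen that $p_k\le p'_k$. Otherwise $\max\{W_k,v_j\}<W'_k$, because $W'_k\ge\mu_{j+1}>v_j$, and then (5) gives $p_k<p'_k$. The formula for $S_k-S_{k-1}$ is (4).

The solution is bounded and unique, and the equations are continuous, so it depends continuously on the start. The claim about the start $(v_j,v_j)$ follows from uniqueness.

**(b)** Write $u=u_j$, $v=v_j$ and $\delta=W'_k-W_k$. By (6), it suffices to show that $\delta\ge v-W_j$. For type B this is (a), so assume type A.

*Case 1: $p'_k\ge u$.* The quantity $p_k+2\min\{W_k,v\}$ is nonincreasing in $k$. This follows from (a) when $W_{k-1}\ge v$, and from (4) when $W_{k-1}<v$. So it is at most $u+2W_j$. By (5),
$$2W'_k-u=2\max\{W_k,v\}-p_k\ge2W_k+2v-u-2W_j,$$
as required.

*Case 2: $p'_k<u$.* Now (5) gives $p'_k-p_k\le2\delta$, and hence $S'_k-S_k\le4\delta$. By (a), $S'_k-S_k$ is nondecreasing in $k$. Its initial value is $g_j+2(v-W_j)\ge4(v-W_j)$.

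**(c)** Let $k>j$ and $e=v_j-p_j$. By induction, $2W'_k-p'_k\le2\mu_k-v_j$. It therefore suffices to show that $2W_k-p_k\le2W'_k-p'_k+e$.

By (5), this inequality holds with $(p'_k-u_j)^+$ in place of $e$. We are done unless $p'_k-e>u_j$, which is possible only for type B. In that case the pairs $(p'_i-e,W'_i)$ solve (4) and (5) for all $j<i\le k$. By uniqueness they form the row, and equality holds. □

We now express a row by triples. For $k>j$, let $\rho_k=S_k-S_{k-1}$. Set $q_j=v_j$, and for $k>j$ set
$$q_k=u_k+\rho_k\ \text{ if }\rho_k>0,\qquad q_k=q_{k-1}\ \text{ otherwise.}$$
Let $T_k=(S_k,p_k,q_k)$.

**Lemma 5** *Every row has the following properties.*

*(a) $q_k\le v_k$, and $V_{T_k}=F_k$ on $M$.*

*(b) For $k>j$, we have $L_{T_k}(u_k)\le R_{T_k}(u_k)$ and $F_{k-1}\to_kF_k$. For a standard row, also $3|\cdot-u_j|\to_jF_j$.*

*(c) $F_k\to_jF'_k$ for all $k\ge j$.*

*(d) If $\rho_i>0$ for some $j<i\le k$, then $2(S_k-q_k)\ge S_j+p_k$.*

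*Proof* **(a)** If $\rho_k>0$, then $q_k=2W_k-u_k\le v_k$ by (6). Since $p_k\le W_k$,
$$F_k(t)=\max\{S_k-3t,\ S_k-2p_k-t,\ 3t-S_k\}.$$
We must show that the remaining line $t+2q_k-S_k$ is redundant on $M$.

Let $i\le k$ be the last index with $\rho_i>0$, or $i=j$ if there is none. Then $q_i$ and $w=S_i-p_i-q_i$ both lie in gap $i$. Also $S_k=S_i$, $q_k=q_i$ and $p_k\le p_i$. The remaining line is at most $S_k-2p_k-t$ for $t\le w$, and at most $3t-S_k$ for $t\ge q_i$. This covers all candidates.

**(b)** If $\rho_k>0$, then $p_k\le S_k-p_k-q_k=u_k$, so $L_{T_k}(u_k)=u_k+2q_k-S_k\le R_{T_k}(u_k)$. If $\rho_k=0$, then $W_k\le u_k$, so $L_{T_k}(u_k)\le F_k(u_k)=3u_k-S_k\le R_{T_k}(u_k)$. The latter argument also applies to $T_{k-1}$ at $u_k$. Since $\psi_k(q_{k-1})=0$ and $\psi_k(q_k)=\rho_k$, Lemma 3 applies.

For a standard row, $F_j-3|\cdot-u_j|$ equals $g_j$ on $t\le u_j$ and $-g_j$ on $t\ge v_j$.

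**(c)** By Lemma 4(a), $F'_k-F_k$ is nonincreasing. Equation (5) says that its values at $u_j$ and $v_j$ sum to zero.

**(d)** For the last such $i$, (4) gives $S_k-q_k=p_i+u_i$ and $2(p_i+u_i)=S_{i-1}+p_i\ge S_j+p_k$. □

A *column at gap $k$* is the mirror image of a row. It consists of pairs $(q_j,W_j)$ for $j=k,k-1,\dots,1$, with one token at $q_j$ and two tokens at $W_j\le q_j$. The standard column starts at $(v_k,\mu_k)$. The mirror versions of Lemmas 4 and 5 hold, with $p$ and $q$, $L$ and $R$, and $\varphi$ and $\psi$ exchanged.

### 4.3 Joining a Row and a Column

A *pivot* consists of a gap $s$ and three points $(p_0,w_0,q_0)$ in one of the following cases, where $z\in[u_s,v_s]$:
$$\text{I: }(u_s,u_s,z),\qquad\text{II: }(u_s,z,v_s),\qquad\text{III: }(z,v_s,v_s).$$
Let $S_0=p_0+w_0+q_0$. Running through the cases in order, gap by gap, moves $S_0$ continuously from $3a$ to $3b$. Reflection exchanges Cases I and III.

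The *pivot row* is the row at gap $s$ with start $(p_0,(w_0+v_s)/2)$. It is standard in Case I. The *pivot column* is the column at gap $s$ with start $(q_0,(u_s+w_0)/2)$. We mark their data by the superscripts $\mathrm r$ and $\mathrm c$, and extend both by
$$T^{\mathrm r}_{s-1}=T^{\mathrm c}_{s+1}=(S_0,p_0,q_0).$$
Define
$$\Pi_k=S^{\mathrm r}_k-S_0,\quad \rho_k=\Pi_k-\Pi_{k-1},\qquad \Lambda_j=S_0-S^{\mathrm c}_j,\quad \lambda_j=\Lambda_j-\Lambda_{j+1}.$$
Thus $\rho_s=v_s-q_0$ and $\lambda_s=p_0-u_s$.

For all $k\ge s$, we have $\psi_k(q^{\mathrm r}_k)=\psi_k(q^{\mathrm r}_{k-1})+\rho_k$. Moreover, $q^{\mathrm r}_k=\max\{q^{\mathrm r}_{k-1},u_k\}+\rho_k$ when $\rho_k>0$. Combining this and its mirror with Lemmas 4(b) and 5(a) gives
$$q_0+\Pi_k\le q^{\mathrm r}_k\le v_k,\qquad u_j\le p^{\mathrm c}_j\le p_0-\Lambda_j,\tag{7}$$
$$2W^{\mathrm r}_k\le w_0+v_k,\qquad 2W^{\mathrm c}_j\ge w_0+u_j.\tag{8}$$
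The mirror of Lemma 5(d), together with $S^{\mathrm c}_s\le S_0$, shows that
$$p^{\mathrm c}_j+\Lambda_j=p_0\qquad\text{or}\qquad 2(p^{\mathrm c}_j+\Lambda_j)\ge S_0-q^{\mathrm c}_j.\tag{9}$$

**Lemma 6** *Some pivot satisfies $p^{\mathrm r}_{m-1}-\Lambda_1\ge a$ and $q^{\mathrm c}_1+\Pi_{m-1}\le b$.*

*Proof* Let $h_1=p^{\mathrm r}_{m-1}-\Lambda_1-a$ and $h_2=b-q^{\mathrm c}_1-\Pi_{m-1}$. By (8),
$$h_1+h_2=b-a-2W^{\mathrm r}_{m-1}+2W^{\mathrm c}_1\ge0.$$
By Lemma 4, $h_1$ is continuous in $S_0$ within each gap. At $S_0=3c_{s+1}$, the descriptions by gap $s$ and by gap $s+1$ both produce the standard row at $s+1$ and the standard column at $s$. Hence $h_1$ is continuous on $[3a,3b]$.

At $S_0=3a$ we have $h_1\le0$. At $S_0=3b$ we have $h_2\le0$, and so $h_1\ge0$. Therefore $h_1=0$ at some pivot, and there $h_2\ge0$. □

Fix such a pivot. For $j\le s+1$ and $k\ge s-1$, define
$$G_{j,k}=(S_0+\Pi_k-\Lambda_j,\ p_{j,k},\ q_{j,k}).$$
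Here $p_{s+1,k}=p^{\mathrm r}_k$ and $q_{j,s-1}=q^{\mathrm c}_j$, and the remaining values are determined by
$$\varphi_j(p_{j,k})=\varphi_j(p_{j+1,k})+\lambda_j,\qquad \psi_k(q_{j,k})=\psi_k(q_{j,k-1})+\rho_k.\tag{10}$$
If the increment in (10) is positive, the solution is unique. If it is zero, we leave the value unchanged.

Then $G_{s+1,k}=T^{\mathrm r}_k$ and $G_{j,s-1}=T^{\mathrm c}_j$. The updates are order preserving. Consequently, $p_{j,k}$ weakly decreases and $q_{j,k}$ weakly increases whenever $j$ decreases or $k$ increases.

Call $k$ *active* if $k>s$, or if $k=s$ and the pivot is in Case I. If $k=s$ is not active, then $G_{j,s}=T^{\mathrm c}_j$.

**Lemma 7** *Let $j\le s\le k$ and $G_{j,k}=(S,p,q)$. Then $p\ge a$ and $q\le b$. If $k$ is active, then also:*

*(a) $S-2p\le2\mu_k-u_j$;*

*(b) $L(u_k)\le R(u_k)$ for both $G_{j,k}$ and $G_{j,k-1}$.*

*Proof* Write $\Lambda=\Lambda_j$ and $\Pi=\Pi_k$. We first show that one of the following holds:

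- **(i)** $p+\Lambda\ge p^{\mathrm r}_k$;
- **(ii)** $p=p^{\mathrm c}_j$ and $2(p+\Lambda)\ge S_0-q^{\mathrm c}_j$.

Since $p_0\ge p^{\mathrm r}_k$, by (9) it suffices to show that (i) holds or $p_{j,k}=p^{\mathrm c}_j$. We use downward induction on $j$, starting from $j=s+1$, where (i) holds.

Equality with the column is preserved by (10), and nothing changes when $\lambda_j=0$. So let $\lambda_j>0$. If $p_{j+1,k}<v_j$, then $p_{j,k}\ge p_{j+1,k}-\lambda_j$, because $\varphi_j$ has slope at most $-1$ to the left of $v_j$. This preserves (i). If $p_{j+1,k}\ge v_j$, then $p^{\mathrm c}_{j+1}\ge v_j$ too, and both points are updated to the same value. This proves the dichotomy.

In case (i), Lemma 6 gives $p\ge a$. In case (ii), (7) does. The bound $q\le b$ is the mirror statement. Now let $k$ be active.

**(a)** In case (i), Lemma 4(c) and (7) give
$$S-2p\le S^{\mathrm r}_k-2p^{\mathrm r}_k+\Lambda\le(2\mu_k-p_0)+(p_0-u_j).$$
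In case (ii), (7) and (8) give
$$S-2p\le\Pi+\Lambda+q^{\mathrm c}_j=\Pi+S_0-2W^{\mathrm c}_j\le(v_k-q_0)+(p_0+q_0-u_j).$$
Since $k$ is active, $p_0\le u_k$, and the claim follows.

**(b)** Let $G=G_{j,k}$, $T=T^{\mathrm r}_k$ and $u=u_k$. We know that $L_T(u)\le R_T(u)$. This is Lemma 5(b) when $k>s$, and both sides equal $g_s$ when $k=s$. Since $q\ge q^{\mathrm r}_k$, we have $R_G\ge R_T+\Lambda$. In case (i), $L_G\le L_T+\Lambda$, which proves the claim for $G$.

In case (ii), we still have $S-3u\le L_T(u)\le R_G(u)$. It remains to show that $S-2p-u\le u+2q-S$, that is, $S-p-q\le u$. We claim that
$$q\ge\rho_k+\tfrac12(q_0+q^{\mathrm c}_j).\tag{11}$$
If $\rho_k=0$, this follows from $q\ge q^{\mathrm c}_j\ge q_0$. Otherwise, put $y=\max\{q_{j,k-1},u\}$ and $y'=\max\{q^{\mathrm r}_{k-1},u\}\le y$. On $[u,\infty)$ the slope of $\psi_k$ is 1 or 2. Hence
$$2(q-q^{\mathrm r}_k)\ge\psi_k(q)-\psi_k(q^{\mathrm r}_k)=\psi_k(y)-\psi_k(y')\ge y-y'.$$
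Since $q^{\mathrm r}_k=y'+\rho_k$, $y\ge q^{\mathrm c}_j$ and $y'\ge q_0$, this proves (11).

By (ii), $S-p\le\Pi+\frac12(S_0+q^{\mathrm c}_j)$. Subtracting (11) gives
$$S-p-q\le\Pi_{k-1}+\tfrac12(p_0+w_0).$$
If $k=s$, we are in Case I, and the right side equals $u_s$. If $k>s$, it is at most $\Pi_{k-1}+q_0\le v_{k-1}=u$ by (7).

Finally, consider $G_{j,k-1}$. If $k-1$ is active, the claim at $u_{k-1}$ implies the claim at $u_k$. Otherwise $G_{j,k-1}=T^{\mathrm c}_j$, and $W^{\mathrm c}_j\le(u_s+w_0)/2\le u_k$. By the mirror of Lemma 5(a), this triple has $V=R$ at every candidate $t\ge W^{\mathrm c}_j$, and in particular at $u_k$. □

### 4.4 The Mechanism

Set $V_{j,j-1}=3|\cdot-c_j|$ for $1\le j\le m$. For $j\le k$, define $V_{j,k}$ as follows:

- if $s<j$, it is the function $F_k$ of the standard row at gap $j$;
- if $k<s$, it is the function $F_j$ of the standard column at gap $k$;
- if $j\le s\le k$, it is $V_{G_{j,k}}$.

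Let $S_{j,k}$ be the corresponding value of $S$.

> **Mechanism 2**
> **Input:** A profile $\mathbf x$ and a finite set $M$.
> Let $c_j$ and $c_{k+1}$ be the leftmost and rightmost favorites.
> **return** the lottery that Lemma 2 assigns to $V_{j,k}$.

**Lemma 8** *Mechanism 2 is well defined, anonymous and SP.*

*Proof* **Well defined.** We check the boundary values required by Lemma 2. Consider a standard row at a gap $j>s$. Repeated use of Lemma 4(a), followed by Lemma 6, gives $a\le p^{\mathrm r}_k\le p_k$. Also $p_k\le W_k\le b$. All tokens lie in $[a,b]$, so the boundary values are correct. Standard columns are symmetric.

Now let $j\le s\le k$. If $k$ is active, Lemma 7 gives $V_{j,k}(b)=R(b)=3b-S_{j,k}$. Otherwise $V_{j,k}$ agrees on $M$ with $F^{\mathrm c}_j$, whose tokens are at most $b$, and the same value results. The value at $a$ is symmetric.

**SP.** We claim that, for all $j\le k$,
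$$V_{j,k-1}\ \to_k\ V_{j,k}\ \to_j\ V_{j+1,k}.\tag{12}$$
By symmetry, it suffices to prove the first relation.

- For $s<j$, it is Lemma 5(b).
- For $k<s$, it is the mirror of Lemma 5(c).
- For $j\le s<k$, it follows from Lemma 3, (10) and Lemma 7(b).
- For $j\le s=k$, the mirror of Lemma 5(c) gives $V_{j,s-1}\to_sV_{G_{j,s-1}}$. We also have $V_{G_{j,s-1}}\to_sV_{G_{j,s}}$, by Lemmas 3 and 7(b) if $s$ is active, and trivially otherwise. Apply transitivity.

Suppose that one agent moves her reported favorite from $u_i$ to $v_i$. Each extreme favorite either stays fixed or moves from $u_i$ to $v_i$. By (12), the old and new cost functions are related by $\to_i$.

The difference of two expected cost functions is affine on every gap, and constant on each side of $[a,b]$. Hence the move weakly hurts the agent if her true location is at most $\mu_i$, and weakly helps her if it is at least $\mu_i$. Her expected cost is therefore minimized at her true favorite. Anonymity is clear. □

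**Theorem 3** *For every nonempty compact $M\subset\mathbb R$ and every $n$, there is an anonymous SP randomized mechanism without predictions that is $7/3$-approximate for the maximum cost. For finite $M$ with $|M|\ge2$, Mechanism 2 is such a mechanism.*

*Proof* The case $|M|=1$ is trivial. Let $M$ be finite. If all agents have the same favorite, the mechanism selects it, and this is optimal. Otherwise the mechanism uses an entry with $j\le k$. Write $S=S_{j,k}$.

**The mean.** Every diagonal entry has its three tokens in its own gap, and $|S_{i,i}-3\mu_i|\le g_i/2$. For the pivot gap, the tokens are $u_s,w_0,v_s$. Evaluating (12) at $a$ gives $S_{j,j}\le S\le S_{k,k}$. Hence
$$3\mu_j-g_j/2\le S\le3\mu_k+g_k/2.\tag{13}$$

**The cost function.** We claim that $V_{j,k}\le\Phi$ on $M$, where
$$\Phi(t)=\max\{S-3t,\ \ 2\mu_k-u_j-t,\ \ t-2\mu_j+v_k,\ \ 3t-S\}.$$
If $j=k$, then $V_{j,k}(t)=|3t-S|$ on $M$. For standard rows and columns, the claim is Lemma 4(c) and its mirror.

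Let $j\le s\le k$ with $j<k$. If $k$ is active, Lemma 7(a) bounds the line $S-2p-t$. Otherwise the entry is $T^{\mathrm c}_j$, and this line is redundant on $M$ by the mirror of Lemma 5(a). The line $t+2q-S$ is handled symmetrically. Since $j<k$, redundancy is invoked for at most one of the two lines. This proves the claim.

**The ratio.** Both $\mu_j$ and $\mu_k$ lie in $[\bar x-\ell,\bar x+\ell]$. The maximum cost of a candidate is at least its distance from any point of this interval, so $g_j/2\le OPT$ and $g_k/2\le OPT$. By (13),
$$S-3\bar x\le3(\mu_k-\bar x)+g_k/2\le3\ell+OPT.$$
Similarly,
$$2\mu_k-u_j-\bar x=(\mu_k-\bar x)+(\mu_k-\mu_j)+g_j/2\le3\ell+OPT.$$
The other two lines are symmetric, so $\Phi(\bar x)\le3\ell+OPT$.

Let $d=d(\bar x,M)$. If $\bar x\notin[a,b]$, then $3\,\mathbb E|\bar x-Y|=|3\bar x-S|\le\Phi(\bar x)$. If $\bar x$ lies in a gap $[u,v]$, then $3\,\mathbb E|\bar x-Y|$ is the linear interpolation of $V_{j,k}(u)$ and $V_{j,k}(v)$. Since $\Phi$ is 3-Lipschitz,
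$$3\,\mathbb E|\bar x-Y|\le\Phi(\bar x)+3\cdot\frac{2(\bar x-u)(v-\bar x)}{v-u}\le\Phi(\bar x)+6d.$$
In both cases, (1) yields
$$\mathbb E\,MC(\mathbf x,Y)\le\ell+\ell+\tfrac13OPT+2d=\tfrac73\,OPT.$$

**Infinite $M$.** Choose finite sets $M_1\subset M_2\subset\cdots$ whose union is dense in $M$, and let $f_N$ be the mechanism for $M_N$. The space $\Delta(M)$ of lotteries on $M$ is weakly compact. By Tychonoff's theorem, the sequence $(f_N)$ has a cluster point $f$ in $\Delta(M)^{\mathbb R^n}$.

Each SP or anonymity constraint is a closed condition on the lotteries at two profiles, so $f$ satisfies it. At each profile, the expected maximum cost is continuous in the lottery, and the optimum over $M_N$ converges to the optimum over $M$. Hence $f$ is $7/3$-approximate. □

**Example 1** Let $M=\{0,1,2,3\}$. The pivot $(1,\frac32,2)$ satisfies Lemma 6 and gives the following probabilities.

| Extreme favorites | 0 | 1 | 2 | 3 |
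|---|---|---|---|---|
| 0, 1 | 1/3 | 2/3 | 0 | 0 |
| 1, 2 | 0 | 1/2 | 1/2 | 0 |
| 2, 3 | 0 | 0 | 2/3 | 1/3 |
| 0, 2 | 1/6 | 1/2 | 1/6 | 1/6 |
| 1, 3 | 1/6 | 1/6 | 1/2 | 1/6 |
| 0, 3 | 1/3 | 1/6 | 1/6 | 1/3 |

When the extreme favorites are 1 and 3, every agent prefers candidate 1 to candidate 0. The mechanism nevertheless selects 0 with probability $1/6$. By Theorem 2, every efficient SP mechanism has ratio at least $5/2$ on this set.

### 4.5 Consistency and Robustness

Following the mixing idea of [3], we now bring the prediction back.

> **Mechanism 3**
> **Input:** A profile $\mathbf x$, a prediction $\hat o$, and $\theta\in[0,1]$.
> With probability $\theta$, **return** $\mathrm{Proj}_{\hat o}(\mathbf x)$.
> Otherwise, **return** the outcome of the mechanism of Theorem 3.

**Theorem 4** *For every nonempty compact $M$, Mechanism 3 is anonymous and SP. It is $\alpha$-consistent and $\beta$-robust for $\alpha=(7-4\theta)/3$ and $\beta=(7+2\theta)/3$. These values satisfy $\alpha+2\beta=7$.*

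*Proof* A fixed mixture of SP mechanisms is SP. Average the guarantees of the Fact and of Theorem 3. □

The next theorem shows that this trade-off is optimal, and that group strategyproofness is incompatible with any worst-case improvement in robustness.

**Theorem 5** *Let $n\ge2$ and $M=\{1,2,3\}$. Every randomized SP mechanism that is $\alpha$-consistent and $\beta$-robust satisfies $\alpha+2\beta\ge7$. In particular, no SP mechanism without predictions has ratio below $7/3$. If the mechanism is GSP, then $\beta\ge3$.*

*Proof* With three candidates, Lemma 1(b) applies to every $k$ without any efficiency assumption. Hence $\alpha+2\beta\ge r_1+r_2+r_3=7$.

Suppose that $\pi_1<1$ and $\pi_2>0$. By Lemma 1(a), for small $\varepsilon$ every agent has expected cost above $\frac12+\varepsilon$ on $\mathbf x^{2,\varepsilon}$. If all agents report 2, each has cost exactly $\frac12+\varepsilon$, so the mechanism is not GSP. A GSP mechanism therefore has $\pi_1=1$ or $\pi_2=0$. In the first case $r_1=3$, and in the second case $r_3=3$. □

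## 5 Conclusions and Open Problems

We determined the optimal worst-case trade-offs between consistency and robustness for randomized mechanisms under the maximum cost with candidate locations on the line. Among efficient mechanisms, guessing the prediction is optimal, and its ratio approaches 3 as the number of candidates grows. Allowing dominated outcomes keeps the ratio at $7/3$ for every candidate set, and this is tight. Several questions remain.

1. What is the optimal ratio for a given candidate set? Our lower bound for general mechanisms uses three equally spaced candidates, whereas the ratio is $3/2$ when the facility is unconstrained.
2. Is there a closed-form $7/3$-approximate mechanism for infinite candidate sets?
3. Do dominated outcomes give a similar advantage on trees?

## References

1. Abam, M.A., Kareshki, D., Nilipour, M., Paydar, M.H., Seddighin, M.: Tight bounds on the distortion of randomized and deterministic distributed voting. arXiv:2509.17134 (2025)
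2. Agrawal, P., Balkanski, E., Gkatzelis, V., Ou, T., Tan, X.: Learning-augmented mechanism design: Leveraging predictions for facility location. In: Proceedings of the 23rd ACM Conference on Economics and Computation, pp. 497–528 (2022)
3. Balkanski, E., Gkatzelis, V., Shahkarami, G.: Randomized strategic facility location with predictions. arXiv:2409.07142 (2024)
4. Chan, H., Lin, J., Wang, C.: Strategyproof facility location with prediction: Minimizing the maximum cost. arXiv:2509.00439 (2025)
5. Fang, J., Fang, Q., Liu, W., Nong, Q., Voudouris, A.A.: Mechanism design with predictions for facility location games with candidate locations. Full version; a preliminary version by the first four authors appeared in TAMC 2024, pp. 38–49
6. Feldman, M., Fiat, A., Golomb, I.: On voting and facility location. In: Proceedings of the 2016 ACM Conference on Economics and Computation, pp. 269–286 (2016)
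7. Kanellopoulos, P., Voudouris, A.A.: Truthful two-facility location with candidate locations in metric spaces. arXiv:2610.18006 (2026)
8. Lu, P., Sun, X., Wang, Y., Zhu, Z.A.: Asymptotically optimal strategy-proof mechanisms for two-facility games. In: Proceedings of the 11th ACM Conference on Electronic Commerce (2010)
9. Myerson, R.B.: Optimal auction design. Math. Oper. Res. **6**(1), 58–73 (1981)
10. Procaccia, A.D., Tennenholtz, M.: Approximate mechanism design without money. ACM Trans. Econ. Comput. **1**(4), 1–26 (2013)
11. Tang, Z., Wang, C., Zhang, M., Zhao, Y.: Strategyproof facility location with limited locations. J. Oper. Res. Soc. China (2022); see also arXiv:2010.09640
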